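# A fundamental theorem of asset pricing for long-only portfolios with fixed transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a finite horizon market in which short-selling and borrowing are forbidden and every transaction costs a fixed fee. Prices are arbitrary adapted càdlàg processes, positive together with their left limits. The following properties are shown to be equivalent: no strategy attains infinite wealth; no strategy pays for infinitely many transactions; the wealth attainable from each initial capital is bounded in probability; there exist finite deflators, with arbitrarily large initial values, which satisfy a supermartingale inequality up to one fee. The inequality may be taken with any power $\gamma\in(0,1)$. The linear case $\gamma=1$ is obtained under an assumption on quadratic variation, and an example shows that it fails in general. For a class of Gaussian moving averages the conditions reduce to an integral test. The test excludes geometric fractional Brownian motion with $H\ne1/2$, but admits some prices which are not semimartingales.

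**Keywords:** fixed transaction costs, impulsive control, fundamental theorem of asset pricing, supermartingale deflator, fractional Brownian motion

## 1. Introduction

Fix a horizon $T<\infty$ and a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions. The prices $S(t)=(S^1(t),\dots,S^d(t))$ form an adapted càdlàg process with $S^i(t)>0$ and $S^i(t-)>0$. We assume neither the Markov nor the semimartingale property. Each transaction costs $K>0$.

An admissible strategy $\Pi=((N_0,0),(N_1,\tau_1),\dots)$ consists of stopping times $0=\tau_0\le\tau_1\le\dots$ with values in $[0,T]\cup\{\infty\}$ and $\mathcal F_{\tau_k}$-measurable portfolios $N_k\in[0,\infty)^d$ such that
$$N_k\cdot S(\tau_k)+K\le N_{k-1}\cdot S(\tau_k)\quad\text{on }\{\tau_k\le T\},\quad k\ge1. \tag{1}$$
Any surplus in (1) is consumed. We write $\Pi\in\mathcal A(x)$ if $N_0\cdot S(0)\le x$, where $x\in(0,\infty)$. The transaction times are allowed to accumulate. Put $\tau_\infty=\lim_k\tau_k$, let $W(t)=N_k\cdot S(t)$ for $t\in[\tau_k,\tau_{k+1})$, and define
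$$\nu(\Pi)=\#\{k\ge1:\tau_k\le T\},\qquad W^*(\Pi)=\sup\{W(t):t\le T,\ t<\tau_\infty\}.$$

**Assumption F.** $W^*(\Pi)<\infty$ a.s. for every $x$ and every $\Pi\in\mathcal A(x)$.

Palczewski and Stettner [17] introduced this assumption and showed that it prevents transactions from accumulating. To solve their control problem they imposed more: a moment bound uniform over strategies, which serves as their no-arbitrage condition, and a non-decreasing asset. We ask which markets satisfy Assumption F itself.

The answer is given in terms of a process $U$ such that
$$\mathbb E\Big\{\Big(\frac{\eta\cdot S(\tau)}{U(\tau)+K}\Big)^\gamma\,\Big|\,\mathcal F_\sigma\Big\}\le\Big(\frac{\eta\cdot S(\sigma)}{U(\sigma)}\Big)^\gamma \tag{2}$$
for all $\eta\in[0,\infty)^d$ and all stopping times $\sigma\le\tau\le T$. For $K=0$ and $\gamma=1$ this says that $1/U$ is a supermartingale deflator.

Theorem 3.1 states that, for any $\gamma\in(0,1)$, Assumption F holds if and only if (2) has finite solutions with arbitrarily large $U(0)$. It also shows that F, which concerns one strategy at a time, implies bounds in probability on $W^*$ and $\nu$ that are uniform over $\mathcal A(x)$. One may take $\gamma=1$ when squared increments of log-prices are summable along stopping times (Assumption Q below), but not in general (Proposition 5.3). For Gaussian moving averages with regular monotone kernels, Theorem 5.1 reduces F to an integral test.

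Without costs, bounded long-only profits are equivalent to the existence of a supermartingale deflator, and they force relative prices to be semimartingales (Karatzas and Kardaras [10], Kardaras and Platen [11]). With proportional costs, the deflator is replaced by consistent price systems, which exist for fractional Brownian motion [8]. These theories rest on convexity and on invariance under scaling, and a fixed fee destroys both.

For fixed costs, Jouini, Kallal and Napp [9] characterize the absence of free lunches by families of absolutely continuous martingale measures. Brown and Zastawniak [2] add proportional costs on a finite probability space, and Lépinette and Tran [15] study separating measures in non-convex models. In those works short positions are allowed, so an opportunity can be enlarged until the fee is negligible. Here the investor must first earn the wealth that makes a small opportunity profitable, and the dual objects are different. We know of no earlier characterization for this setting.

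Our proof borrows the observation of [17] that a doubled strategy saves one fee per transaction. It solves a sequence of growth problems with fees of Morton–Pliska type [16], using the Snell envelopes of optimal switching [5]. The perturbation of these solutions is modelled on the usual argument for the numéraire portfolio [10]. Optimal stopping was used to construct price systems under proportional costs in [13].

## 2. Preliminary results

Let $X=(\log S^1,\dots,\log S^d)$, let $|\cdot|$ be the maximum norm, and put $1/\infty=0$.

**DEFINITION 2.1.** A **deflator of order** $\gamma\in(0,1]$ is an optional process $U$ with values in $(0,\infty]$ which satisfies (2). It is **finite** if $U^*:=\sup_{t\le T}U(t)<\infty$ a.s.

Approximation from below by countably valued vectors extends (2) to $\mathcal F_\sigma$-measurable $\eta$. Although (2) involves only buy-and-hold portfolios, it controls all strategies.

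**LEMMA 2.2.** Let $U$ be a deflator of order $\gamma$ with $U(0)\ge u$, and let $\Pi\in\mathcal A(x)$. For every stopping time $\rho\le T$,
$$\mathbb P\big(\rho<\tau_\infty,\ W(\rho)\ge U(\rho)+K\big)\le(x/u)^\gamma .$$
In particular, for every $M>0$,
$$\mathbb P\big(W^*>M\ge U^*+K\big)\le(x/u)^\gamma. \tag{3}$$

*Proof.* Define
$$Y_k=1\wedge\Big(\frac{N_k\cdot S(\tau_k)}{U(\tau_k)}\Big)^\gamma\ \text{ on }\{\tau_k\le\rho\},\qquad Y_k=1\wedge\Big(\frac{W(\rho)}{U(\rho)+K}\Big)^\gamma\ \text{ on }\{\tau_k>\rho\}.$$
For $w\ge K$ and $y>0$ we have $1\wedge\frac{w-K}{y}\le1\wedge\frac{w}{y+K}$. Hence (1) gives, on $\{\tau_k\le\rho\}$,
$$Y_{k+1}\le1\wedge\Big(\frac{N_k\cdot S(\tau_{k+1}\wedge\rho)}{U(\tau_{k+1}\wedge\rho)+K}\Big)^\gamma .$$
By (2), $Y_k$ is a supermartingale for $(\mathcal F_{\tau_k\wedge\rho})$, and $Y_0\le(x/u)^\gamma$. On the event in question $Y_k=1$ for large $k$, so Fatou's lemma proves the first claim. For (3) take $\rho=\inf\{t<\tau_\infty:W(t)>M\}\wedge T$. ■

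The next lemma is a special case of the construction in [17, Proposition 2.1].

**LEMMA 2.3.** For $\Pi\in\mathcal A(x)$ there is $\tilde\Pi\in\mathcal A(2x)$ with
$$W^*(\tilde\Pi)\ge K\,\nu(\Pi)\,\inf_tS^1(t)\big/\sup_tS^1(t).$$

*Proof.* After the $k$-th transaction hold $2N_k$ and, in addition, $K\sum_{l=1}^k1/S^1(\tau_l)$ shares of the first asset. This satisfies (1). Only finitely many fees can be paid at one instant, so $\tau_k<\tau_\infty$ whenever $\tau_k\le T$. The bound follows. ■

A **frictionless strategy** satisfies $N_0\cdot S(0)=1$ and (1) with equality and $K=0$. Write $V_k=N_k\cdot S(\tau_k)$. We say that the strategy **explodes** on the event
$$\Big\{\tau_k\le T\text{ for all }k,\quad\sum_{k\ge1}1/V_k<\infty\Big\}.$$

**LEMMA 2.4.** If a frictionless strategy explodes on an event $E$, there are $\Pi_x\in\mathcal A(x)$ with
$$\liminf_{x\to\infty}\mathbb P\big(\nu(\Pi_x)=W^*(\Pi_x)=\infty\big)\ge\mathbb P(E).$$

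*Proof.* Let $x_k=x-K\sum_{l=1}^k1/V_l$. Hold $x_kN_k$ after $\tau_k$ as long as $x_k\ge0$, and make no further transactions otherwise. This satisfies (1). On $E\cap\{K\sum_k1/V_k<x\}$ all transactions are made and $x_kV_k\to\infty$. ■

## 3. The fundamental theorem

The linear form of the theorem requires the following condition.

**Assumption Q.** For every non-decreasing sequence of stopping times $\rho_k\le T$,
$$\sum_k|X(\rho_{k+1})-X(\rho_k)|^2<\infty\quad\text{a.s.}$$

It holds if $X$ is the sum of a semimartingale and a process whose paths have finite 2-variation.

**THEOREM 3.1.** The following conditions are equivalent:

i) Assumption F holds;

ii) $\nu(\Pi)<\infty$ a.s. for every $x$ and every $\Pi\in\mathcal A(x)$;

iii) for every $x$ the family $\{W^*(\Pi):\Pi\in\mathcal A(x)\}$ is bounded in probability;

iv) for every $x$ the family $\{\nu(\Pi):\Pi\in\mathcal A(x)\}$ is bounded in probability;

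v) for every $\gamma\in(0,1)$ and every $u>0$ there is a finite deflator of order $\gamma$ with $U(0)\ge u$;

vi) for some $\gamma\in(0,1]$ and every $u>0$ there is a finite deflator of order $\gamma$ with $U(0)\ge u$.

Under Assumption Q they are also equivalent to v) with $\gamma=1$.

The main step is an alternative which holds in every market. Its proof is postponed to Section 4.

**THEOREM 3.2.** Let $\gamma\in(0,1)$, or let $\gamma=1$ and assume Q. For every $u>0$ there are a deflator $U$ of order $\gamma$ with $U(0)=u$ and a frictionless strategy which explodes a.s. on $\{U^*=\infty\}$.

*Proof of Theorem 3.1.* Clearly v) implies vi), iii) implies i), and iv) implies ii). Lemma 2.3 shows that i) implies ii) and that iii) implies iv). Under vi), inequality (3) gives
$$\sup_{\Pi\in\mathcal A(x)}\mathbb P(W^*>M)\le\mathbb P(U^*+K>M)+(x/u)^\gamma .$$
Taking first $u$ and then $M$ large we obtain iii). Finally, under ii) no frictionless strategy explodes with positive probability, by Lemma 2.4. The deflators of Theorem 3.2 are therefore finite, which proves v) and the last assertion. ■

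There is also an exact duality when F fails.

**COROLLARY 3.3.** For $\gamma$ as in Theorem 3.2,
$$\sup_x\sup_{\Pi\in\mathcal A(x)}\mathbb P(W^*=\infty)=\lim_{u\to\infty}\ \inf_U\ \mathbb P(U^*=\infty),$$
where the infimum is over deflators of order $\gamma$ with $U(0)\ge u$.

*Proof.* Letting $M\to\infty$ in (3) gives "$\le$". Theorem 3.2 and Lemma 2.4 give "$\ge$". ■

**REMARK 3.4.** Multiplying all portfolios by a constant shows that i)–iv) do not depend on $K$. Theorem 3.1 therefore remains true if $K$ in (1) is replaced by any cost function with values in an interval $[K,K']$. For costs that are only bounded below by $K$, as in [17], condition vi) still implies i)–iv).

**REMARK 3.5.** If F holds on every finite horizon and $\alpha>0$, then iv) yields $\sup_{\Pi\in\mathcal A(x)}\mathbb Ee^{-\alpha\tau_k}\to0$. For a fixed initial state of the market, this is the conclusion of [17, Lemma 4.1] without the moment bound and without a non-decreasing asset.

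## 4. Construction of the deflator

A fee $K$ paid from wealth $U$ is a fraction $\varepsilon=K/U$ of that wealth. We first freeze $\varepsilon$ and construct an almost growth-optimal strategy. We then update $\varepsilon$ in stages, and show that infinitely many stages produce an explosion.

### 4a. A switching problem

For a càdlàg process $\xi$ in $\mathbb R^d$ and $\varepsilon>0$ put
$$\Xi^\xi_\varepsilon(t)=\sup_{t\le t_0<\dots<t_m\le T}\ \sum_{l<m}\big(|\xi(t_{l+1})-\xi(t_l)|-\varepsilon\big)^+ .$$
This is finite on every path. In Subsections 4a and 4b, $\xi$ is adapted, $|\xi|\le1$, and $\Xi^\xi_\varepsilon(0)$ is integrable. For $\eta\in[0,\infty)^d\setminus\{0\}$ let $\ell^\eta=\log(\eta\cdot e^\xi)$, with the exponential taken coordinatewise. Then $|\ell^\eta(t)-\ell^\eta(s)|\le|\xi(t)-\xi(s)|$.

We use two standard facts. The Snell envelope of a càdlàg adapted process of class (D) is a càdlàg supermartingale of class (D), see [7]. An increasing limit of càdlàg supermartingales is càdlàg, see [4, VI.18].

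**LEMMA 4.1.** Let $A$ be a finite set of non-zero portfolios and $\kappa\in(0,1)$. There are adapted càdlàg processes $J^a$, $a\in A$, such that:

i) $|J^a-J^{a'}|\le\varepsilon$ for all $a,a'\in A$;

ii) $\ell^a+J^a$ is a supermartingale of class (D);

iii) $\ell^a+J^a$ is a martingale from any stopping time $\sigma\le T$ up to the first $t\ge\sigma$ with $J^a(t)\le\max_{a'}J^{a'}(t)-(1-\kappa)\varepsilon$, or up to $T$ if there is no such $t$.

*Proof.* Let $J^a_0(t)=\mathbb E\{\ell^a(T)|\mathcal F_t\}-\ell^a(t)$. Let $\ell^a+J^a_{m+1}$ be the Snell envelope of
$$\ell^a(t)+\big(\max_{a'}J^{a'}_m(t)-\varepsilon\big)1_{t<T}.$$
The sequence $J^a_m$ increases in $m$. For $\sigma\le\tau$ we have $|\xi(\tau)-\xi(\sigma)|+\Xi^\xi_\varepsilon(\tau)\le\varepsilon+\Xi^\xi_\varepsilon(\sigma)$. By induction,
$$J^a_m(\sigma)\le\varepsilon+\mathbb E\{\Xi^\xi_\varepsilon(\sigma)|\mathcal F_\sigma\}$$
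at every stopping time. The limits $J^a$ are thus càdlàg and of class (D). By monotone convergence, $Y=\ell^a+J^a$ is the Snell envelope of $O=\ell^a+(\max_{a'}J^{a'}-\varepsilon)1_{t<T}$. Since $J^a(T)=0$, this gives i) and ii).

The time in iii) is $\rho=\inf\{t\ge\sigma:Y(t)\le O(t)+\kappa\varepsilon\}$. Choose stopping times $\rho_m\ge\sigma$ with $\mathbb EO(\rho_m)\to\mathbb EY(\sigma)$. Then
$$\kappa\varepsilon\,\mathbb P(\rho_m<\rho)\le\mathbb E\{Y(\rho_m)-O(\rho_m)\}\to0 .$$
Uniform integrability gives $\mathbb EY(\rho)=\lim_m\mathbb EY(\rho\wedge\rho_m)\ge\lim_m\mathbb EO(\rho_m)=\mathbb EY(\sigma)$, which proves iii). ■

### 4b. The estimate for one stage

Define $c_0=0$, $c_{l+1}=\inf\{t\ge c_l:|\xi(t)-\xi(c_l)|\ge\varepsilon\}$, and
$$q(t)=\sum_{l:\,c_{l+1}\le t}|\xi(c_{l+1})-\xi(c_l)|^2 .$$
Put $b=0$ if $\gamma<1$ and $b=49$ if $\gamma=1$. Given stopping times $\sigma\le\tau\le T$, write $\Delta Y=Y(\tau)-Y(\sigma)$.

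**PROPOSITION 4.2.** There are constants $\delta,\lambda\in(0,1)$ and $C\ge1$, depending only on $\gamma\in(0,1]$, with the following property. Let $|\xi|\le\delta$ and $\varepsilon\le\delta$. In the market with prices $e^\xi$ there is a frictionless strategy, with logarithm of wealth $v(t)$ and with $n(t)<\infty$ transactions up to time $t$, such that
$$\mathbb E\Big\{\exp\gamma\big(\Delta\ell^\eta-\Delta v+2\lambda\varepsilon\Delta n-b\Delta q-C\varepsilon\big)\,\Big|\,\mathcal F_\sigma\Big\}\le1 \tag{4}$$
whenever $\eta\ne0$ is an $\mathcal F_\sigma$-measurable portfolio, $|v(t)-v(\sigma)|\le4\delta$ on $[\sigma,\tau]$, and $\varepsilon\Delta n\le2\delta$.

*Proof.* The constant $\kappa$ is specified below. Choose a finite subset $A$ of the unit simplex which contains the vertices. Take it so fine that each $\eta\neq0$ has a measurably chosen approximation $a\in A$ for which the increments of $\ell^\eta$ and $\ell^a$ over any interval differ by at most $\kappa\varepsilon$. This is possible because $\xi$ is bounded. Let $J^a$ be given by Lemma 4.1.

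Put $\theta_0=0$. At time $\theta_k$ invest all wealth in a multiple of a portfolio $a_k$ maximizing $J^a(\theta_k)$, and let
$$\theta_{k+1}=\inf\{t\ge\theta_k:J^{a_k}(t)\le\max_aJ^a(t)-(1-\kappa)\varepsilon\}.$$
The $J^a$ are càdlàg, so only finitely many $\theta_k$ are finite. Let $I(t)=a_k$ on $[\theta_k,\theta_{k+1})$, and put
$$G(t)=\sum_{k\ge1,\ \theta_k\le t}(J^{a_k}-J^{a_{k-1}})(\theta_k),\qquad M=v+J^I-G .$$
Each term of $G$ lies in $[(1-\kappa)\varepsilon,\varepsilon]$. By Lemma 4.1 iii), $M$ stopped at any $\theta_k$ is a martingale. Write
$$z=\Delta\ell^\eta-\Delta v,\qquad g=\varepsilon\Delta n,$$
so that $|z|\le6\delta$ and $0\le g\le2\delta$.

*The case $\gamma<1$.* Put $p=(1-\gamma)/4$, $\kappa=p^2/8$ and $\lambda=p/4$. We claim that
$$\mathbb E\{z+(1-\kappa)g\,|\,\mathcal F_\sigma\}\le3\varepsilon,\qquad \mathbb E\{\log(1-p+pe^z)-2\kappa g\,|\,\mathcal F_\sigma\}\le3\varepsilon . \tag{5}$$
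The integrands are bounded, so it suffices to prove this with $\tau\wedge(\theta_k\vee\sigma)$ in place of $\tau$.

Let $a$ approximate $\eta$. The process $\ell^a+J^a-M$ is a supermartingale after $\sigma$. Its increment is at least $z-\kappa\varepsilon+(1-\kappa)g-2\varepsilon$. This gives the first inequality.

For the second, invest at time $\sigma$ a fraction $p$ of wealth in $\eta$ and the rest in our strategy. This mixture has logarithmic return $\Delta v+\log(1-p+pe^z)$, and its holdings change only at the times $\theta_k$. On each of the $\Delta n+1$ holding intervals replace its portfolio by an approximation $I'\in A$. The resulting logarithmic wealth $v'$ satisfies
$$\Delta v'\ge\Delta v+\log(1-p+pe^z)-\kappa g-\kappa\varepsilon .$$
By Lemma 4.1 i) and ii), $v'+J^{I'}-\varepsilon n-M$ is a supermartingale after $\sigma$. Its increment is at least $\Delta v'-\Delta v-\kappa g-2\varepsilon$. This proves (5).

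Multiply the first integrand in (5) by $p$ and the second by $(1-p)/p$, and add. The sum $\Psi$ satisfies $\mathbb E\{\Psi|\mathcal F_\sigma\}\le3\varepsilon/p$. Taylor's formula gives
$$\Psi\ge z+\tfrac12(1-p)^2z^2+\tfrac23pg-O(|z|^3),$$
$$\frac{e^{\gamma(z+2\lambda g)}-1}{\gamma}=z+\tfrac12\gamma z^2+\tfrac12pg+O(|z|^3+|z|g+g^2).$$
Since $(1-p)^2>\gamma$, the second expression does not exceed $\Psi$ when $\delta$ is small enough. Hence (4) holds with $C=3/p$.

*The case $\gamma=1$.* Put $\kappa=\lambda=1/4$, $\delta=1/200$ and $C=3$. The variable $e^z$ is a convex combination, with $\mathcal F_\sigma$-measurable weights, of the corresponding variables for single assets. We may therefore assume that $\eta$ is a vertex $a$.

Let $y=\ell^a+J^a-M$. Divide $[\sigma,\tau]$ at the times $c_l$ and $\theta_k$, and let $y_1,y_2,\dots$ be the increments of $y$ over successive pieces. They have non-positive conditional means. On a piece $[s,s']$,
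$$|y_m|\le2|\xi(s')-\xi(s)|+3\varepsilon\le\tfrac12 .$$
If $s'=c_{l+1}$, this gives $|y_m|\le7|\xi(c_{l+1})-\xi(c_l)|$. On each of the other pieces, of which there are at most $\Delta n+1$, it gives $|y_m|\le7\varepsilon$. Hence $\sum y_m^2\le49(\Delta q+\varepsilon g+\varepsilon^2)$. Also $\sum y_m\ge z+\frac34g-2\varepsilon$.

Since $e^{r-r^2}\le1+r$ for $|r|\le\frac12$, and $49\varepsilon\le\frac14$, we obtain
$$\exp\big(z+\tfrac12g-49\Delta q-3\varepsilon\big)\le\prod_m(1+y_m).$$
The partial products form a non-negative supermartingale, and (4) follows from Fatou's lemma. ■

### 4c. Proof of Theorem 3.2

Choose a probability $\tilde{\mathbb P}\sim\mathbb P$ under which the countably many finite variables $\Xi^X_{2^{-m}}(0)$ are integrable. Let $Z$ be its càdlàg density process. It is bounded and bounded away from zero on almost every path. We apply Proposition 4.2 under $\tilde{\mathbb P}$. Put $c=e^{-2\delta-\delta/\gamma}/(2C)$, $\sigma_0=0$ and $u_0=uZ(0)^{1/\gamma}$.

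Suppose that $\sigma_j\le T$ and an $\mathcal F_{\sigma_j}$-measurable $u_j>0$ are defined. Let $\varepsilon_j$ be the largest number $2^{-m}$ not exceeding
$$\min\Big(\frac{\delta}{4C},\ \frac{cKZ(\sigma_j)^{1/\gamma}}{u_j}\Big). \tag{6}$$
Let $\xi_j(t)$ be $X(t\vee\sigma_j)-X(\sigma_j)$ with each coordinate truncated to $[-\delta,\delta]$, and let $\xi_j=0$ if $\sigma_j=\infty$. Then $\Xi^{\xi_j}_\varepsilon(0)\le\Xi^X_\varepsilon(0)$, so the proposition applies to $\xi_j$ for each possible value of $\varepsilon_j$.

On $\{\varepsilon_j=2^{-m}\}$ take the corresponding processes $v,n,q$ and subtract their values at $\sigma_j$. Call the results $v_j,n_j,q_j$, and put
$$g_j=\varepsilon_jn_j,\qquad w_j=v_j-\lambda g_j+bq_j .$$
Let $\sigma_{j+1}$ be the first $t\ge\sigma_j$ at which
$$\max\big(|X(t)-X(\sigma_j)|,\ |\log Z(t)-\log Z(\sigma_j)|,\ |v_j(t)|,\ g_j(t),\ bq_j(t)\big)\ge\delta .$$
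By right continuity $\sigma_{j+1}>\sigma_j$. The jumps of $v_j$ are at most $2\delta$ and those of $g_j$ at most $\delta$. Thus (4) is available on every subinterval of $[\sigma_j,\sigma_{j+1}\wedge T]$.

A bar will denote the value at $\sigma_{j+1}\wedge T$. On $\{\sigma_{j+1}\le T\}$ set
$$e_j=|X(\sigma_{j+1})-X(\sigma_j)-\bar\xi_j|,\qquad u_{j+1}=u_j\exp(\bar w_j+e_j+C\varepsilon_j). \tag{7}$$
Finally define
$$U(t)=u_j\,e^{w_j(t)}Z(t)^{-1/\gamma}\quad\text{for }t\in[\sigma_j,\sigma_{j+1}),$$
and $U(t)=\infty$ for $t\ge\lim_j\sigma_j$. Then $U(0)=u$.

*Step 1. $U$ is a deflator.* On $[\sigma_j,\sigma_{j+1})$ we have $w_j\le2\delta$, so (6) gives $2C\varepsilon_jU\le K$. Hence
$$e^{C\varepsilon_j}U\le U+K. \tag{8}$$
Fix $\eta\ne0$ and $\sigma\le\tau\le T$, and work on $\{\sigma_j\le\sigma<\sigma_{j+1}\}$. Put $\eta'=(\eta^iS^i(\sigma_j))_i$ and $\tau'=\tau\wedge\sigma_{j+1}$. Then $\eta\cdot S=\eta'\cdot e^{\xi_j}$ on $[\sigma_j,\sigma_{j+1})$, and $\eta\cdot S\le e^{e_j}\eta'\cdot e^{\xi_j}$ at $\sigma_{j+1}$. By (7) and (8),
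$$\Big(\frac{\eta\cdot S(\tau)}{U(\tau)+K}\Big)^\gamma1_{\tau<\sigma_{j+1}}+\Big(\frac{\eta\cdot S(\sigma_{j+1})}{U(\sigma_{j+1})}\Big)^\gamma1_{\tau\ge\sigma_{j+1}}\le Z(\tau')\Big(\frac{\eta'\cdot e^{\xi_j(\tau')}}{u_je^{w_j(\tau')+C\varepsilon_j}}\Big)^\gamma .$$
By Bayes' formula and (4), the $\mathbb P$-conditional expectation of the right-hand side given $\mathcal F_\sigma$ is at most $(\eta\cdot S(\sigma)/U(\sigma))^\gamma$.

Apply the same estimate to the second term on the left, starting from $\sigma_{j+1}$, and iterate. The integrand in (2) vanishes on $\{\tau\ge\lim_j\sigma_j\}$, so monotone convergence proves (2).

If there are finitely many stages, then $U^*<\infty$. It remains to construct a frictionless strategy which explodes a.s. on
$$E=\{\sigma_j\le T\text{ for all }j\}.$$
Below, $O(1)$ denotes a bound that may depend on $\omega\in E$ but not on $j$.

*Step 2. On $E$ the sequence $u_j$ grows exponentially.* Put
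$$y_j=\bar\xi^1_j-\bar v_j-b\bar q_j-C\varepsilon_j,\qquad R_j=\tfrac14\big(2+e^{\gamma y_j}+e^{\gamma(y_j+2\lambda\bar g_j)}\big),$$
with $R_j=1$ if $\sigma_j=\infty$. Inequality (4) for the first asset shows that $\prod_{l<j}R_l$ is a non-negative $\tilde{\mathbb P}$-supermartingale. It is therefore a.s. bounded.

By the inequality of arithmetic and geometric means, $\log R_j\ge\gamma(y_j+\lambda\bar g_j)/2$, with equality only if $y_j=\bar g_j=0$. The pair $(y_j,\bar g_j)$ lies in a fixed compact set. Hence there is a constant $c_1>0$ such that
$$\log R_j\ge\tfrac\gamma2(y_j+\lambda\bar g_j)+c_1\quad\text{if }|y_j|\ge\delta/2\text{ or }\bar g_j\ge\delta. \tag{9}$$

On $E$ the times $\sigma_j$ increase strictly to a limit. The increments of $X$ and $\log Z$ over the $j$-th stage therefore tend to zero. In particular $e_j=0$ for large $j$, and the partial sums of $\bar\xi_j^1$ are bounded.

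Moreover $\sum_jb\bar q_j<\infty$. For $\gamma<1$ this is trivial. For $\gamma=1$ apply Assumption Q to the sequence formed by the $\sigma_j$ and the finitely many times $c_l$ in each stage.

Consequently every sufficiently late stage ends with $|\bar v_j|\ge\delta$ or $\bar g_j\ge\delta$. Since $C\varepsilon_j\le\delta/4$, inequality (9) applies for all large $j$. By (7),
$$\log u_{j+1}-\log u_j=-(y_j+\lambda\bar g_j)+\bar\xi^1_j+e_j .$$
Summation gives $\log u_j\ge2c_1j/\gamma-O(1)$. From (6) we conclude that
$$\sum_j\varepsilon_j<\infty,\qquad 1/u_j\le O(1)\,\varepsilon_j\qquad\text{a.s. on }E. \tag{10}$$

*Step 3. The exploding strategy.* Trade at each $\sigma_j$, and at the transaction times of the $j$-th auxiliary strategy inside $(\sigma_j,\sigma_{j+1})$. Whenever that strategy holds $a$, hold a multiple of $(a^i/S^i(\sigma_j))_i$.

The frictionless wealth $V$ satisfies $\log V(t)-\log V(\sigma_j)=v_j(t)$ on $[\sigma_j,\sigma_{j+1})$. At $\sigma_{j+1}$ the same holds with an error of at most $e_j$. The series $\sum(e_j+b\bar q_j+C\varepsilon_j)$ converges on $E$, so comparison with (7) gives
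$$\log V(\sigma_j)=\log u_j+\lambda\sum_{l<j}\bar g_l+O(1).$$
In stage $j$ there are at most $1+\bar g_j/\varepsilon_j$ transactions, each made at wealth at least $e^{-\delta}V(\sigma_j)$. By (10),
$$\sum_k\frac1{V_k}\le O(1)\sum_j(\varepsilon_j+\bar g_j)\exp\Big(-\lambda\sum_{l<j}\bar g_l\Big).$$
The terms containing $\varepsilon_j$ are summable by (10). Since $\bar g_j\le2\delta$, the terms containing $\bar g_j$ add up to at most $e^{2\lambda\delta}\int_0^\infty e^{-\lambda s}ds$. The strategy thus explodes a.s. on $E$. ■

## 5. Examples

Subsection 5a gives an exact criterion for a class of Gaussian models, and Subsection 5b applies it to fractional models. Subsection 5c shows that Assumption Q cannot be removed from the last assertion of Theorem 3.1.

### 5a. Gaussian moving averages

Let $B$ be a two-sided Brownian motion, and let $\mathcal F_t$ be generated by its increments up to time $t$. Consider
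$$S(t)=(1,e^{L(t)}),\qquad L(t)=\int_{-\infty}^t\big(\varphi(t-s)-\varphi(-s)\big)dB(s),$$
where $\varphi=0$ on $(-\infty,0]$.

**Assumption MA.** The kernel $\varphi$ is non-constant, monotone and of class $C^1$ on $(0,\infty)$. The function $|\varphi'|$ is non-increasing and square integrable on $(1,\infty)$. For some $\theta\in(0,1/2)$, $|\varphi'(s)|=O(s^{\theta-3/2})$ as $s\to0$.

Put
$$\alpha(h)=\Big(\int_h^\infty\varphi'(s)^2ds\Big)^{1/2}.$$
By Knight's theorem [12], $L$ is an $(\mathcal F_t)$-semimartingale if and only if $\alpha$ is bounded. A fixed fee permits $\alpha$ to grow slowly.

**THEOREM 5.1.** Under Assumption MA, Assumption F holds if and only if
$$\int_{0+}\frac{dh}{h\,\alpha(h)}=\infty. \tag{11}$$
If the integral converges, then on any horizon there are $\Pi_x\in\mathcal A(x)$ with $\mathbb P(W^*(\Pi_x)=\infty)\to1$ as $x\to\infty$.

*Proof.* Constants $C,c>0$ may change from line to line. For $h\le1$ let
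$$f_h(t)=\mathbb E\{L(t+h)-L(t)|\mathcal F_t\},\qquad a_h(t)=\int_{-\infty}^t\varphi'(t+h-s)\,dB(s).$$
Both are stationary centered Gaussian processes with non-negative covariances. Their standard deviations are $m(h)=\|\varphi(\cdot+h)-\varphi\|_{L^2(0,\infty)}$ and $\alpha(h)$. The stochastic Fubini theorem gives
$$d(L+f_h)=\varphi(h)\,dB+a_h\,dt. \tag{12}$$
Approximation by semimartingales through a smoothing of the kernel is an idea of Rogers [18].

Monotonicity of $|\varphi'|$ and Minkowski's inequality give
$$h\alpha(h)\le m(h)\le\int_0^h\alpha(s)ds\le Ch^\theta .$$
Also $|\varphi(s)|\le Cs^{\theta-1/2}$ on $(0,2]$. The shifted kernel $\varphi(\cdot+h)$ obeys the same upper bounds. Hence the increments of $L$ and of $L+f_h$ over an interval of length $r\le1$ have variance at most $Cr^{2\theta}$. It follows that $\|f_h(t+r)-f_h(t)\|_2\le Ch^{\theta/2}r^{\theta/2}$, and Dudley's bound [1] gives
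$$\mathbb E\sup_{t\le T+1}|f_h(t)|\le Ch^{\theta/2}. \tag{13}$$

We also have
$$\varphi(s)^2\le C\beta^{1-\theta}\quad\text{if }h\le s\le2,\ \ \beta\ge\alpha(h)\vee1. \tag{14}$$
Indeed, put $r=\beta^{-1-\theta}$. For $s\ge r$ use the bound on $|\varphi(s)|$. For $s<r$ use $|\varphi(s)|\le|\varphi(r)|+\sqrt r\,\alpha(h)$.

Finally, let $Y$ be a centered Gaussian process with non-negative covariances, $\mu$ a finite measure, and $\varsigma^2=\operatorname{Var}\int Yd\mu$. Then $\int Y^+d\mu$ is the supremum of the Gaussian variables $\int\psi Yd\mu$, $0\le\psi\le1$, whose variances do not exceed $\varsigma^2$. Gaussian concentration [1] gives
$$\mathbb P\Big(\Big|\int Y^+d\mu-\mathbb E\int Y^+d\mu\Big|>r\Big)\le2e^{-r^2/(2\varsigma^2)}. \tag{15}$$

*Suppose that (11) holds.* Let $h_j=e^{-6j/\theta}$ and $\beta_j=\alpha(h_j)\vee j$. By monotonicity $\sum1/\alpha(h_j)=\infty$, and Cauchy condensation shows that $\sum1/\beta_j=\infty$. Fix a large $n$, and put $t_n=0$ and $t_{j+1}=t_j+1/\beta_j$. Finitely many of the intervals $[t_j,t_{j+1})$ cover $[0,T]$. Define $\Lambda(0)=0$ and
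$$d\Lambda=\big(a_{h_j}^++\tfrac12\varphi(h_j)^2\big)dt\quad\text{on }[t_j,t_{j+1}].$$
By (12), both $e^{-\Lambda}$ and $e^{L+f_{h_j}-\Lambda}$ are supermartingales on this interval.

Let $\rho$ be the first time $t\le T$ at which, for an index $j$ with $t\in[t_j,t_{j+1}]$,
$$|f_{h_j}(t)|>e^{-2j}\quad\text{or}\quad\Lambda(t)-\Lambda(t_j)>1 .$$
On the $j$-th interval the integral of $a^+_{h_j}$ has mean at most $1/\sqrt{2\pi}$. By (12) and (14), both $\operatorname{Var}\int a_{h_j}dt$ and $\varphi(h_j)^2/\beta_j$ are at most $Cj^{-\theta}$. Thus (13) and (15) give
$$\mathbb P(\rho\le T)\le\sum_{j\ge n}\big(Ce^{-j}+2e^{-cj^\theta}\big).$$

Put $U=\infty$ from $\rho$ on. For $t<\rho$ and $t\in[t_j,t_{j+1})$ put
$$U(t)=\exp\Big(n+\Lambda(t)+2\sum_{l=n}^{j-1}e^{-2l}\Big).$$
There $U\le e^{j+2}$, so $\exp(2e^{-2j})U\le U+K$ if $n$ is large. For stopping times $t_j\le\sigma\le\tau\le t_{j+1}\wedge T$ and $i=1,2$,
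$$\mathbb E\{S^i(\tau)e^{-\Lambda(\tau)}1_{\tau<\rho}\,|\,\mathcal F_\sigma\}\le\exp(2e^{-2j})\,S^i(\sigma)e^{-\Lambda(\sigma)} .$$
Iterating as in Step 1 of Subsection 4c, we see that $U$ is a deflator of order 1. By (3), every $\Pi\in\mathcal A(x)$ satisfies
$$\mathbb P(W^*=\infty)\le\mathbb P(\rho\le T)+xe^{-n}.$$
Letting $n\to\infty$ proves F.

*Suppose that the integral converges.* Now let $h_j=e^{-j}$, $\alpha_j=\alpha(h_j)$ and $k_j=\lceil11/m(h_j)\rceil$. Since $\sum1/\alpha_j<\infty$ and $\alpha_j$ is non-decreasing, for large $j$ we have
$$\alpha_j\ge j,\qquad k_jh_j\le12/\alpha_j,\qquad k_j\le e^j .$$
Starting from a sufficiently large $j$, place consecutive blocks inside $[0,T]$, the $j$-th consisting of $k_j$ steps of length $h_j$. During a step starting at $t$, hold only the second asset if $f_{h_j}(t)>0$, and only the first otherwise.

The frictionless logarithmic gain in a block is the sum of the terms $f_{h_j}(t)^+$ and of a martingale. The increments of this martingale are conditionally Gaussian, with variance at most
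$$\varsigma_j^2=\int_0^{h_j}\varphi(s)^2ds\le2m(h_j)^2+Ch_j\alpha_j^{1-\theta},$$
where we used (14). Thus $k_j\varsigma_j^2\le Cj^{-\theta}$.

The sum of the $f_{h_j}(t)$ over the block is the increment of $L$ minus $k_j$ independent innovations of variance $\varsigma^2_j$. Its variance is therefore at most $Cj^{-\theta}$ as well. The sum of the positive parts has mean $k_jm(h_j)/\sqrt{2\pi}>4$.

By (15) and the exponential martingale inequality, outside an event of probability $4e^{-cj^\theta}$ this sum exceeds 3 and the martingale stays above $-1$. By the Borel–Cantelli lemma, a.s. the wealth at all transactions of block $j$ is at least $c(\omega)e^{2j}$, with $c(\omega)>0$. Since $k_j\le e^j$, the strategy explodes a.s. Lemma 2.4 completes the proof. ■

### 5b. Fractional models

**COROLLARY 5.2.** Let $S=(1,e^L)$.

i) Let $L$ be a fractional Brownian motion with $H\ne1/2$, in the filtration of its Mandelbrot–Van Ness representation. Then F fails on every horizon.

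ii) Let $L$ be the sum of a Brownian motion and an independent fractional Brownian motion with $1/2<H<1$, both two-sided. Let $\mathcal F_t$ be generated by the whole past of $L$. Then F holds if and only if $H\ge3/4$.

*Proof.* In i), $\varphi(s)=cs^{H-1/2}$ satisfies MA, and $\alpha(h)$ is a multiple of $h^{H-1}$.

In ii), the derivative of $L$ has spectral density proportional to $f(\omega)=1+c|\omega|^{1-2H}$. The outer function with $|\Phi(i\omega)|^2=f(\omega)$ is
$$\Phi(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z\log f(\omega)}{z^2+\omega^2}\,d\omega\Big).$$
We use the following result [14, Section 3]: if $\psi$ is a complete Bernstein function, so is $z\mapsto\exp\big(\frac1\pi\int_0^\infty\frac{z\log\psi(\omega^2)}{z^2+\omega^2}d\omega\big)$. With $\psi(y)=y+cy^{3/2-H}$ it shows that $z\Phi(z)$ is a complete Bernstein function. Since $\Phi(\infty)=1$,
$$\Phi(z)=1+\int_0^\infty e^{-zs}k(s)\,ds$$
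with $k$ completely monotone.

The substitution $\omega=zy$ in the definition of $\Phi$ gives $\Phi(z)-1\sim c_1z^{1-2H}$ as $z\to\infty$, and $\Phi(z)\sim c_2z^{1/2-H}$ as $z\to0$. By Karamata's theorem and the monotone density theorem,
$$k(s)\sim c_3s^{2H-2}\quad(s\to0),\qquad k(s)\sim c_4s^{H-3/2}\quad(s\to\infty).$$
Hence $\varphi(s)=1+\int_0^sk$ satisfies MA. Since $\Phi$ is outer, this kernel gives the canonical moving average representation of $L$, whose noise generates the same filtration as $L$ (see [6]).

Now $\alpha(h)^2$ is of order $h^{4H-3}$ for $H<3/4$, of order $\log(1/h)$ for $H=3/4$, and bounded for $H>3/4$. Theorem 5.1 gives both claims. ■

Cheridito [3] proved that the process in ii) is not a semimartingale for $H=3/4$. The class of markets described by Theorem 3.1 is therefore strictly larger than the frictionless class of [11]. By i), it does not contain all models which admit consistent price systems under proportional costs [8].

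### 5c. A market without linear deflators

A deflator of order 1 also restrains a trader who pays only a small part of the fee on a small transaction. We construct a market in which that advantage is decisive.

**PROPOSITION 5.3.** Let $K=1$. There is a market with two assets which satisfies F but, for all sufficiently large $u$, has no finite deflator of order 1 with $U(0)\ge u$.

*Proof.* Let $S^1=1$. The price $S^2$ starts at 1, moves only at the times $t_m=T(1-2^{-m})$, $m\ge1$, and generates the filtration.

*Step 1. A reference trader.* This trader has wealth $R$, initially 36. When he transfers an amount $y$ between the assets, he loses $y/R$ of it.

Let $U$ be a deflator of order 1 with $U(0)\ge u$. Let $Y^i$ be the Snell envelope of $S^i/(U+1)$ along the times $t_m$, taken over bounded stopping indices. By (2),
$$S^i/(U+1)\le Y^i\le S^i/U .$$
If the trader holds $N$, then $r=N\cdot Y\ge R/(U+1)$. While $r\le1$ we have $1-1/R\le U/(U+1)$, so a transfer does not increase $r$. Thus $r\wedge1$ is a supermartingale, and
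$$\mathbb P(\sup R=\infty,\ U^*<\infty)\le36/u .$$
It suffices to build a market satisfying F in which $\sup R=\infty$ with positive probability.

*Step 2. The market.* A *swing* of size $h\le1$ consists of the sure moves $1\to1+h\to1$. It allows the trader to turn $R$ into $(R-1)(1+h)-1$, which multiplies $R-3/h$ by at least $1+h$. If $Rh\ge6$, then $k$ swings multiply $R$ by at least $(1+h)^k/2$.

The market runs through epochs $n=1,2,\dots$. At the start of epoch $n$ we have $S^2=1$ and $R=R_n\ge36$. Put $h=R_n^{-1/2}$. Finitely many moves have occurred, so the wealth of every $\Pi\in\mathcal A(n)$ is at most $\Gamma R_n$ for a known number $\Gamma$. Choose $\kappa>0$ small, depending on $n$ and $\Gamma$. Then choose $k$ large, depending on $\kappa$ and $h$. The epoch has three phases.

(a) There are $k$ swings of size $h$. Put $D=R_n(1+h)^k$. Afterwards $R\ge D/2$, and strategies in $\mathcal A(n)$ have wealth at most $\Gamma D$.

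(b) This phase consists of blocks, and each block consists of rounds. In a block put $a=\kappa^{1/2}/D$. A round multiplies $S^2$ by $1+(a+\sqrt a\,\zeta)/\kappa$, where $\zeta$ is an independent fair sign, and then divides it by $1+a/\kappa$. Each round advances a clock, started at zero in this phase, by $a$. The block ends after a round at which $|\log S^2|\ge h$ or the clock has reached $20\log(1/\kappa)$. Then $D$ is multiplied by $1\vee(1/S^2)$, and a sure move resets the price to 1. The phase ends with the block in which the clock reaches its limit.

(c) Put $w=3\kappa^{-1/4}D$. Call the epoch *successful* if $R/D$ never fell below $\kappa^{1/4}$ during (b) and now $R\ge D/\kappa$. In that case $R\ge12w$. There follow swings of size $1/(2w)$ until $R\ge100w^2$, and the next epoch begins. If the epoch is not successful, the price stays at 1 forever.

Phase (b) ends a.s. Indeed, by Kolmogorov's inequality, with conditional probability at least $1/2$ a block either ends the phase or advances the clock by at least $c\kappa^2h^2$.

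For large $k$, every block except the last has at least $h\kappa/(2\sqrt a)$ rounds, and so advances the clock by at least $h\kappa\sqrt a/2$. The sum of $\sqrt a$ over the blocks is therefore bounded in terms of $\kappa$ and $h$. Since $\max a\to0$ as $k\to\infty$, we may require that $a/\kappa^2$ is always small and that
$$\sum_{\text{blocks}}a\le\tfrac1{10},\qquad\sum_{\text{blocks}}\kappa^{-1/4}/D\le\tfrac1{10}. \tag{16}$$
We may also require that $|\log S^2|\le2h$ throughout the epoch. Since $R_{n+1}\ge100R_n^2$, the price tends to 1 at $T$ and is càdlàg.

*Step 3. Assumption F holds.* Within a block, before its reset,
$$\mathbb E\{(\eta\cdot S(\tau))^{1/2}|\mathcal F_\sigma\}\le(1+a)(\eta\cdot S(\sigma))^{1/2}.$$
To see this, note that just after the first move of a round the future price is dominated by a martingale starting from the current price. Jensen's inequality applies from then on. For the first move itself, let $\pi$ be the weight of the second asset. The bound $\sqrt{1+y}\le1+y/2-y^2/16$, valid for $|y|\le\frac12$, gives the factor
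$$1+\frac{\pi a}{2\kappa}-\frac{\pi^2a}{16\kappa^2}\le1+a .$$
A reset multiplies $\eta\cdot S$ by no more than it multiplies $D$.

Define $U=\kappa^{-1/4}D\prod(1+a)^2$, where the product is over completed blocks. By (16), $(1+a)^2U\le U+1$ for small $\kappa$. As in Step 1 of Subsection 4c, $U$ is a deflator of order $1/2$ during phase (b). At the end of the phase $U+1\le w$. Apply Lemma 2.2 conditionally on the start of the phase. A strategy in $\mathcal A(n)$ ends (b) with wealth above $w$ with probability at most $(\Gamma\kappa^{1/4})^{1/2}$. We choose $\kappa$ so that this is at most $2^{-n}$.

After (b), the ratio of any two later values of $S^2$ is at most
$$\big(1+\tfrac1{2w}\big)e^{1/(5w)}\le1+\tfrac1w .$$
Wealth of at most $w$ can then grow to at most $w+1$, and the next fee brings it back to at most $w$. Wealth is also bounded whenever the price is eventually constant. Hence $\mathbb P(W^*(\Pi)=\infty)\le2^{-n}$ for all $\Pi\in\mathcal A(x)$ and all $n\ge x$. This proves F.

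*Step 4. The reference trader succeeds.* In (b) he invests the fraction $\kappa$ of his wealth in the second asset during the first move of each round, and nothing during the second. At a reset he holds only the second asset if $S^2<1$, and only the first otherwise. He stops trading if $R/D<\kappa^{1/4}$.

The fees reduce his wealth by at most $4\kappa$ per round, and $4\kappa\le4\kappa^{1/4}aR\le aR/10$. A round thus multiplies $R$ by at least $1+0.9a+\sqrt a\,\zeta$. For small $a$,
$$\mathbb E(1+0.9a+\sqrt a\,\zeta)^{-1/2}=1-0.075a+O(a^2)\le e^{-a/20}.$$
A reset multiplies $R/D$ by a factor in $[1-2/R,1]$. By (16), the product $P$ of these factors is at least $0.8$.

The process $(PD/R)^{1/2}e^{\text{clock}/20}$, stopped when he stops, is therefore a supermartingale starting from at most $\sqrt2$. If the epoch fails, it reaches $\sqrt{0.8}\,\kappa^{-1/8}$. The conditional probability of failure is at most $2\kappa^{1/8}$, and we choose $\kappa$ so that this is at most $2^{-n-1}$. With probability at least $1/2$ all epochs succeed, and then $\sup R=\infty$. ■
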